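\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{momthm}{Moment theorem}

\newcommand\E{\mathbf{E}}
\newcommand\PP{\mathbf{P}}
\newcommand\R{\mathbf{R}}
\newcommand\W{\mathcal{W}}
\newcommand\A{\mathcal{A}}

\title{A short proof of a theorem on Wishart matrices\\ with size-dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Noiry's theorem on Wishart matrices whose i.i.d.\ entries have a law depending on the dimension. Suppose that the aspect ratio has a positive limit and that the rescaled moments of the entries have limits $A_k$ with $A_{2k}=O(\gamma^k k!)$. Then the spectral measure converges in probability to a law determined by its moments, which are sums over closed words on trees. The proof consists of one expansion and one injection. For Bernoulli entries with parameter $c/n$, we also shorten the computation of the term of order $1/c$ in the limiting moments.
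\end{abstract}

\section{Introduction}
Consider an $n\times m$ matrix $X_n$ of i.i.d.\ real random variables, with $m/n\to\alpha\in(0,\infty)$. For a symmetric matrix $W$ with eigenvalues $\lambda_1,\dots,\lambda_n$, write
\[ \mu_W=\frac1n\sum_{i=1}^n\delta_{\lambda_i} \]
for its spectral measure. If the entries follow a fixed centered law of variance $1$, the theorem of Marchenko and Pastur \cite{MP} says that the spectral measure of $\frac1nX_nX_n^T$ tends to
\[ \mu_\alpha(\mathrm dx)=\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi x}\mathbf 1_{(\lambda_-,\lambda_+)}(x)\,\mathrm dx+(1-\alpha)_+\,\delta_0(\mathrm dx),\qquad \lambda_\pm=(1\pm\sqrt\alpha)^2. \]

Other limits appear when the law of the entries varies with $n$. Noiry \cite[Theorem 1]{Noiry} considered centered entries whose rescaled moments have limits $A_k=O(\gamma^k)$. His theorem states that the spectral measure converges in probability, expresses the moments of the limit through closed words on trees, and asserts that these moments determine it. We reprove all three assertions in Theorem \ref{main}. The argument needs only $A_{2k}=O(\gamma^kk!)$, and the finiteness of $A_1$ replaces the centering.

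The corresponding theorem for Wigner matrices is due to Zakharevich \cite{Zak}. For Wishart matrices, Benaych-Georges and Cabanal-Duvillard \cite{BGCD} obtained the convergence before \cite{Noiry}, from a general result on infinitely divisible ensembles proved with hypergraphs. Bose and Sen \cite{BS} later treated entries that need not be identically distributed, under a Carleman-type condition, using special symmetric partitions and a fourth moment estimate.

The most direct proof we know is that of \cite{Noiry}. It computes the mean of each moment. It then estimates the variance by a second expansion, over pairs of words sharing an edge. Finally it bounds the limiting moments by counting, in turn, planar trees, placements of edges in a word and integer partitions. We keep the first of these steps. Written for a power of the trace, it also gives the concentration, so no covariance has to be estimated (Lemma \ref{limit}). The last step is replaced by an injection into pairs formed by a subset and a permutation (Lemma \ref{count}). This bounds the $k$-th moment by $C^kk!$, so the textbook moment theorem applies directly. The count in \cite{Noiry} gives a bound of order $C^kk^{2k}$, for which a finer uniqueness criterion is needed.

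Both ideas have precedents. Lemma \ref{limit} is an instance of the factorization of products of traces used by Male \cite{Male} for heavy Wigner matrices. Lemma \ref{count} is a weighted variant of the bound of Bauer and Golinelli \cite{BG} on the number of walks on trees by Catalan and Stirling numbers. Using permutations instead of set partitions avoids any estimate of these numbers and absorbs the factorial growth of $A_{2k}$. Our contribution is the resulting short proof, given in full in Section \ref{general}.

Section \ref{bernoulli} concerns Bernoulli entries with parameter $c/n$ and is not needed for Theorem \ref{main}. We recover almost sure convergence from a concentration argument of Guntuboyina and Leeb \cite{GL}. We then obtain the term of order $1/c$ in the limiting moments \cite[Theorem 3]{Noiry} by rotating words.

\section{The generalized Marchenko-Pastur theorem}\label{general}
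Denote by $M_k(\nu)$ the $k$-th moment of a measure $\nu$. For each $n$, let $P_n$ be a probability law on $\R$ with finite moments and $M_2(P_n)>0$. Let $X_n$ be an $n\times m$ matrix with i.i.d.\ entries of law $P_n$, where $m/n\to\alpha\in(0,\infty)$. We assume that, for every $k\ge1$,
\begin{equation}\label{Ak}
A_k^{(n)}:=\frac{M_k(P_n)}{n^{k/2-1}M_2(P_n)^{k/2}}\ \underset{n\to\infty}{\longrightarrow}\ A_k\in\R.
\end{equation}
Put $\A=(A_k)_{k\ge1}$ and
\[ Y_n=\frac{X_n}{\sqrt{nM_2(P_n)}},\qquad W_n=Y_nY_n^T. \]
Thus an entry of $Y_n$ has $k$-th moment $A_k^{(n)}/n$.

The limiting moments are described by words. Take two disjoint copies of $\{1,2,\dots\}$, whose elements are called rows and columns. A \emph{closed word} with $2k$ steps is a sequence
\[ w=i_1\,j_1\,i_2\,j_2\cdots i_k\,j_k\,i_1 \]
of rows $i_t$ and columns $j_t$. Its graph has the letters of $w$ as vertices and the unordered pairs of consecutive letters as edges. We write $s$ for the number of vertices, $l$ for the number of column vertices, $a$ for the number of edges, and $b_e$ for the number of steps along the edge $e$. Two words are equivalent if they differ by a relabeling of the rows and of the columns. Let $\W_k$ be the finite set of classes of closed words with $2k$ steps whose graph is a tree. Let $\W_k(a,a+1,l,\mathbf b)$ consist of those with $a$ edges, $l$ column vertices, and multiplicities $b_e$ equal to $\mathbf b=(b_1,\dots,b_a)$ up to order.

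These are the sets of \cite{Noiry}. Indeed, root the tree at $i_1$ and order the children of each vertex by their first visits. This gives a planar rooted tree whose column vertices are those at odd depth. The $l$ edges joining them to their parents are the odd edges of \cite{Noiry}.

\begin{theorem}\label{main}
Assume \eqref{Ak}, and assume that for some $\gamma>0$
\begin{equation}\label{growth}
A_{2d}\le\gamma^d\,(d-1)!\qquad\text{for all }d\ge1.
\end{equation}
Then exactly one probability law $\mu_{\A,\alpha}$ on $\R$ has the moments
\begin{equation}\label{Mk}
M_k:=\sum_{w\in\W_k}\alpha^{l}\prod_eA_{b_e}
=\sum_{a=1}^k\sum_{l=1}^a\alpha^l\sum_{\substack{b_1\ge\dots\ge b_a\ge2\\ b_1+\dots+b_a=2k}}|\W_k(a,a+1,l,\mathbf b)|\prod_{i=1}^aA_{b_i},
\end{equation}
$k\ge1$. Moreover, for every bounded continuous $f:\R\to\R$,
\[ \int f\,\mathrm d\mu_{W_n}\ \underset{n\to\infty}{\longrightarrow}\ \int f\,\mathrm d\mu_{\A,\alpha}\qquad\text{in probability.} \]
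\end{theorem}

\begin{remark}
Up to a change of $\gamma$, condition \eqref{growth} says that $A_{2d}=O(\gamma^dd!)$. It therefore follows from the hypothesis $A_k=O(\gamma^k)$ of \cite{Noiry}.
\end{remark}

\begin{remark}\label{parity}
Deleting an edge $e$ disconnects a tree, so a word of $\W_k$ crosses $e$ the same number $d_e\ge1$ of times in each direction. Hence $b_e=2d_e$, $\sum_ed_e=k$ and $1\le l\le a\le k$. The second expression in \eqref{Mk} is thus a regrouping of the first, and all its terms are nonnegative.
\end{remark}

\begin{corollary}\label{cor}
If $A_{2d}=0$ for every $d\ge2$, then $\mu_{\A,\alpha}=\mu_\alpha$.
\end{corollary}
Indeed, uniform random signs have the same limits $A_{2d}$, and the Marchenko-Pastur theorem applies to them.

\medskip
We turn to the proof of Theorem \ref{main}. The first lemma gives the limit of the moments together with their concentration.

\begin{lemma}\label{limit}
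Under \eqref{Ak}, $\E\big[M_k(\mu_{W_n})^r\big]\to M_k^{\,r}$ as $n\to\infty$, for all integers $k,r\ge1$.
\end{lemma}
\begin{proof}
Expand $M_k(\mu_{W_n})^r=n^{-r}\big(\operatorname{Tr}(Y_nY_n^T)^k\big)^r$ as a sum over $r$-tuples of closed words with $2k$ steps. Define $s$, $l$, $a$ and $b_e$ for a tuple by taking the union of the $r$ graphs and counting the steps of all $r$ words. By independence, the product of entries attached to the tuple has mean $n^{-a}\prod_eA^{(n)}_{b_e}$.

Group the tuples into classes under simultaneous relabeling. The set of classes is finite and does not depend on $n$. A class occurs
\[ n(n-1)\cdots(n-s+l+1)\cdot m(m-1)\cdots(m-l+1)\sim\alpha^ln^s \]
times in the sum. Therefore
\[ \E\big[M_k(\mu_{W_n})^r\big]=\sum_{\text{classes}}n^{s-a-r}\Big(\alpha^l\prod_eA_{b_e}+o(1)\Big). \]
The graph of a tuple is a union of $r$ connected graphs, so
\[ s-a\ \le\ \text{number of components}\ \le\ r. \]
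The first inequality is an equality exactly for forests, and the second exactly when no two of the words share a vertex. Only the classes of $r$ vertex-disjoint words on trees remain in the limit. Disjoint words can be relabeled independently, so these classes are in bijection with $(\W_k)^r$. The weight $\alpha^l\prod_eA_{b_e}$ of such a class is the product of the weights of its $r$ words, and the sum is $M_k^{\,r}$.
\end{proof}

The second lemma controls the growth of $M_k$.

\begin{lemma}\label{count}
For every $k\ge1$, $\displaystyle\sum_{w\in\W_k}\prod_e(d_e-1)!\le4^k\,k!$.
\end{lemma}
\begin{proof}
Given $w\in\W_k$, let $D\subset\{1,\dots,2k\}$ be the set of the $k$ steps that move away from the root. Partition $D$ according to the edge used, and choose a permutation $\sigma$ of $D$ whose orbits are the blocks of this partition. There are $\prod_e(d_e-1)!$ choices.

The pair $(D,\sigma)$ determines the class $w$, one step at a time. A step of $D$ that is the earliest in its orbit goes to a new child of the current vertex. Any other step of $D$ ends where the earliest step of its orbit ended. A step outside $D$ goes to the parent of the current vertex. The sum is therefore at most the number of pairs $(D,\sigma)$, which is $\binom{2k}{k}k!\le4^kk!$.
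\end{proof}

The only outside result we need is the following one, see \cite[Section 3.3.5]{Durrett}.

\begin{momthm}
Let $\nu_n$ be probability laws on $\R$ with finite moments. Suppose that $M_k(\nu_n)\to M_k$ and $|M_k|\le C^kk!$ for all $k\ge1$ and some constant $C$. Then a unique probability law on $\R$ has the moments $M_k$, and $\nu_n$ converges weakly to it.
\end{momthm}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{growth}, Remark \ref{parity} and Lemma \ref{count},
\[ 0\le M_k\le\big(4\gamma\max(1,\alpha)\big)^k\,k!. \]
Lemma \ref{limit} with $r=1$ lets us apply the moment theorem to the mean measures $\E\mu_{W_n}$. This gives the existence and uniqueness of $\mu_{\A,\alpha}$. Lemma \ref{limit} with $r=1$ and $r=2$ gives
\[ \E\big[(M_k(\mu_{W_n})-M_k)^2\big]\longrightarrow M_k^2-2M_k^2+M_k^2=0. \]
Realize the matrices on one probability space. By diagonal extraction, every subsequence has a further subsequence along which, almost surely, $M_k(\mu_{W_n})\to M_k$ for all $k$. Along the latter, the moment theorem gives $\int f\,\mathrm d\mu_{W_n}\to\int f\,\mathrm d\mu_{\A,\alpha}$ almost surely. Hence the whole sequence converges in probability.
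\end{proof}

\begin{remark}
The word with a single edge shows that $M_k\ge\alpha A_{2k}$. So \eqref{growth} is also necessary for a bound of the form $M_k\le C^kk!$.
\end{remark}

\section{The Bernoulli case}\label{bernoulli}
Fix $c>0$ and, for $n>c$, let $P_n$ be the Bernoulli law with parameter $c/n$, centered or not. In both cases $M_k(P_n)\sim c/n$ for $k\ge2$, so that $A_k=c^{1-k/2}$. The limit $A_1$ is $0$ in the centered case and $\sqrt c$ in the other, and it does not enter \eqref{Mk}. Theorem \ref{main} applies to both models and gives the same limit $\mu_{\alpha,c}$, with
\begin{equation}\label{bern}
M_k(\mu_{\alpha,c})=\sum_{w\in\W_k}\alpha^l\,c^{\,a-k}.
\end{equation}

\subsection{Almost sure convergence}
In \cite[Theorem 2]{Noiry}, almost sure convergence to $\mu_{\alpha,c}$ is deduced from the local limit of a random bipartite graph. The argument of \cite{GL}, which we recall, is shorter and is not restricted to Bernoulli entries.

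\begin{prop}
Under the assumptions of Theorem \ref{main}, and for any joint realization of the matrices $X_n$, almost surely $\mu_{W_n}$ converges weakly to $\mu_{\A,\alpha}$.
\end{prop}
\begin{proof}
McDiarmid's inequality \cite{McD} states that if a function $Z$ of $m$ independent variables changes by at most $\delta$ when one variable is changed, then $\PP(|Z-\E Z|\ge\varepsilon)\le2\exp(-2\varepsilon^2/(m\delta^2))$.

Take $Z=\mu_{W_n}((-\infty,x])$, as a function of the columns $y_1,\dots,y_m$ of $Y_n$. By interlacing, deleting one term from $W_n=\sum_jy_jy_j^T$ increases $Z$ by $0$ or $1/n$. We may thus take $\delta=1/n$, and the resulting bound is summable in $n$. We saw above that $\E\mu_{W_n}$ converges weakly to $\mu_{\A,\alpha}$. By the Borel-Cantelli lemma, the distribution function of $\mu_{W_n}$ almost surely converges to that of $\mu_{\A,\alpha}$ on a countable dense set of continuity points. This implies weak convergence.
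\end{proof}

\subsection{Expansion of the moments}
The next statement is \cite[Theorem 3]{Noiry}. The factor $\pi$ in the density is absent from the statement there, but appears at the end of its proof. The analogous expansion for Erd\H os-R\'enyi graphs is due to Enriquez and M\'enard \cite{EM}, and Hainzl and de Panafieu \cite{HP} computed further terms. Like these authors, we cut a word into contours of planar trees. Rotating the word first avoids the system of equations that \cite{Noiry} solves for the correction term.

\begin{theorem}
Fix $\alpha>0$ and $k\ge1$. As $c\to\infty$,
\[ M_k(\mu_{\alpha,c})=M_k(\mu_\alpha)+\frac1c\,M_k(\mu_\alpha^{(1)})+O(c^{-2}), \]
where $\mu_\alpha^{(1)}$ is the signed measure of total mass zero with density
\[ \frac{x^2-2(1+\alpha)x+1+\alpha^2}{2\pi\alpha\sqrt{(\lambda_+-x)(x-\lambda_-)}}\,\mathbf 1_{(\lambda_-,\lambda_+)}(x). \]
\end{theorem}
\begin{proof}
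The right-hand side of \eqref{bern} is a polynomial in $1/c$. Its constant term comes from the words with all $b_e=2$, and equals $M_k(\mu_\alpha)$ by Corollary \ref{cor}. The coefficient $q_k$ of $1/c$ is the sum of $\alpha^l$ over the words that cross one edge four times and every other edge twice.

Each such word has exactly two indices $t\in\{1,\dots,k\}$ for which the step $i_tj_t$ uses the quadruple edge. A cyclic shift of the indices preserves the graph and the multiplicities. Counting the pairs $(w,t)$ in two ways gives $2q_k=kq_k^*$, where $q_k^*$ is the same sum restricted to the words whose first step uses the quadruple edge.

Remove the four crossings of that edge from a word counted by $q_k^*$. Four closed walks remain, possibly with no steps, based at $j_1,i_1,j_1,i_1$. Each crosses every edge an even number of times. They are therefore contours of edge-disjoint planar trees, which can meet only at their roots because the whole graph is a tree. Conversely, any four planar rooted trees with $k-2$ edges in total give exactly one class.

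Let $F$ and $G$ be the generating series of planar trees rooted at a row and at a column respectively, where $z$ marks edges and $\alpha$ marks column vertices other than the root. Cutting the first edge of the root gives $F=1+\alpha zFG$ and $G=1+zFG$. With $u=zFG$, we obtain
\[ u=z(1+\alpha u)(1+u),\qquad q_k^*=[z^k]\,\alpha z^2F^2G^2=\alpha\,[z^k]\,u^2. \]
Lagrange inversion \cite[Theorem 5.4.2]{Stanley} states that $[z^k]u^2=\frac2k[v^{k-2}]\varphi(v)^k$ when $u=z\varphi(u)$ and $\varphi(0)\ne0$. Thus $q_k$ is the constant term of $\alpha v^2(1+\alpha+\alpha v+v^{-1})^k$. Averaging over the circle $v=e^{\mathrm i\theta}/\sqrt\alpha$ yields
\[ q_k=\frac1\pi\int_0^\pi\big(1+\alpha+2\sqrt\alpha\cos\theta\big)^k\cos2\theta\,\mathrm d\theta. \]
So $q_k$ is the $k$-th moment of the image of $\pi^{-1}\cos2\theta\,\mathrm d\theta$ on $(0,\pi)$ under $x=1+\alpha+2\sqrt\alpha\cos\theta$. This measure has total mass zero. It has the stated density, since
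\[ \cos2\theta=\frac{x^2-2(1+\alpha)x+1+\alpha^2}{2\alpha},\qquad \Big|\frac{\mathrm dx}{\mathrm d\theta}\Big|=\sqrt{(\lambda_+-x)(x-\lambda_-)}.\qedhere \]
\end{proof}

\end{document}
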